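\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\NL}{\mathcal{L}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\tC}{\widetilde{\mathsf{C}}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\XX}{\mathsf{X}}
\newcommand{\ZZ}{\mathsf{Z}}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\ve}{\mathsf{e}}
\newcommand{\vg}{\mathsf{g}}
\newcommand{\vp}{\mathsf{p}}
\newcommand{\vq}{\mathsf{q}}
\newcommand{\vx}{\mathsf{x}}
\newcommand{\vy}{\mathsf{y}}
\newcommand{\vz}{\mathsf{z}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{proposition}{Proposition}[section]
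\newtheorem{theorem}[proposition]{Theorem}

\begin{document}
\begin{frontmatter}

\title{Approximating Kemeny's constant\\ via random rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abiad, Carmona, Encinas, Jim\'enez and Samperio showed that Kemeny's constant of
a connected network on $n$ vertices can be approximated to any fixed relative
accuracy in time $\calO(n^2\log^{1+o(1)}n)$, by combining a fast spectral
sparsifier with a fast Laplacian solver. We give a short, self-contained proof
that uses neither. We perform Gaussian elimination in random order and replace
each resulting clique by a network built from random rotations of a circle. The
analysis comes down to Parseval's identity and two expectations. With
probability at least $1-\eta$, the estimate is within a factor
$(1+\epsilon)/(1-\epsilon)$ of Kemeny's constant, and it costs
$\calO(\epsilon^{-2}n^2\log(2/\eta))$ real arithmetic operations and random
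draws. We also deduce the error bound for the original algorithm from a
variational formula.
\end{abstract}

\begin{keyword}
Kemeny's constant \sep random walk \sep Laplacian matrix \sep randomized
Gaussian elimination
\end{keyword}

\end{frontmatter}

\section{Introduction}

Kemeny's constant $K(G)$ of a connected network $G$ is the mean time that a
random walk takes to travel between two vertices drawn independently from its
stationary distribution \cite{KeSn60}. It summarizes in one number how easily
the network is traversed. Reading it off the spectrum takes cubic time by
standard methods, so for large networks one looks for approximations.

For a network with $n$ vertices and $m$ edges, Xu \emph{et al.}\ \cite{Xu20}
combined Hutchinson's trace estimator \cite{Hu89} with the Laplacian solver of
Kyng and Sachdeva \cite{KS16}, reaching any fixed accuracy in time
$\calO(m\log^5n)$. Abiad \emph{et al.}\ \cite{ACEJS} improved on this for dense
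networks by sparsifying first and then solving $n$ Laplacian systems. Their main
result \cite[Theorems 4.3 and 4.4]{ACEJS} is that, for $0<\epsilon,\beta<1$, this
yields a number $K_\beta$ with
\begin{equation}\label{eq:target}
\sigma_\epsilon^{-1}(1-\beta^2)K(G)\le K_\beta\le\sigma_\epsilon K(G),
\qquad \sigma_\epsilon=\frac{1+\epsilon}{1-\epsilon},
\end{equation}
in time
\begin{equation}\label{eq:time}
\calO\big(n^2\log n\,\log\beta^{-1}\,(\epsilon^{-2}+\log^{o(1)}n)\big).
\end{equation}
(As usual, factors such as $\log\beta^{-1}$ in a running time are read as being
at least $1$.) Most of the work behind \eqref{eq:time} is done by two substantial
randomized algorithms, the sparsifier of Koutis, Levin and Peng \cite{KLP12} and
the multigrid solver of Kyng \emph{et al.}\ \cite{KLPSS16}.

Our aim is to prove this approximation result from first principles. We show that
a direct elimination procedure attains \eqref{eq:target}, even with $\beta=0$,
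with probability at least $1-\eta$ and in time
$\calO(\epsilon^{-2}n^2\log(2/\eta))$ (Theorems~\ref{thm:accuracy}
and~\ref{thm:cost}). If $\eta$ is any fixed negative power of $n$, the time is
$\calO(\epsilon^{-2}n^2\log n)$, which is within \eqref{eq:time}. The
conductances are arbitrary, and time is counted in operations on real numbers.
The proof involves no sparsifier, iterative solver or matrix concentration
inequality.

The idea is that a single number can be estimated without approximating the whole
Laplacian spectrally. It is enough to have a random matrix, given in factored
form, whose mean is the Laplacian and whose inverse is on average only slightly
too large. We obtain one by eliminating the vertices one at a time and replacing
each resulting clique by a network that Fourier series diagonalize.

The closest earlier work is that of Kyng and Sachdeva \cite{KS16}. We take from
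it the scheme of elimination with unbiased clique samples, and the device of
averaging over a random pivot. Their analysis uses a concentration inequality for
matrix martingales. Samples that are always connected were introduced by Gao,
Kyng and Spielman \cite{GKS26}, and random spanning trees have recently been
proposed for the same purpose \cite{BKZ26,CMG26}; the paper \cite{CMG26} bounds
the second moment of the error of one step. Bounds on expected inverses are
familiar from volume sampling \cite{DW18}. Our sampling rule borrows from
systematic sampling \cite{Ma49} and random Cayley graphs \cite{AR94}, but we are
not aware of an earlier use of it in elimination. The final trace estimate is the
one used in \cite{Xu20}.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:elim} analyses the
elimination, and Section~\ref{sec:kemeny} applies it to Kemeny's constant. Our
algorithm differs from that of \cite{ACEJS}: it returns the estimate, but not a
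sparsifier or solutions of linear systems. For that reason
Subsection~\ref{sec:compare} returns to the original algorithm. There we give a
short proof of its error bound \eqref{eq:target}, and recall how its own running
time follows from \cite{KLP12,KLPSS16}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E,c)$ is a connected undirected network on
$V=\{1,\ldots,n\}$, $n\ge2$, with positive conductances $c_{ij}$ on its edges.
The degrees $k_i=\sum_jc_{ij}$ form the diagonal matrix $\DD$, and the stationary
distribution $\bpi$ has entries $k_i/\sum_jk_j$. The Laplacian $\LL_G$ is the
symmetric matrix with
$\vx^\top\LL_G\vx=\sum_{\{i,j\}\in E}c_{ij}(x_i-x_j)^2$, and
$\NL_G=\DD^{-1/2}\LL_G\DD^{-1/2}$ is the normalized Laplacian. The Laplacian of a
network on a subset of $V$ is padded with zeros. For a positive semidefinite
matrix $\MM$, we write $\MM^\#$ for its group (Moore--Penrose) inverse and
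$\|\vx\|_\MM^2=\vx^\top\MM\vx$. Arithmetic operations, comparisons, square roots
and uniform draws from $[0,1)$ or from a finite set have unit cost.

We use two elementary identities. First, if $\vb$ is in the range of $\MM$, then
\begin{equation}\label{eq:square}
2\vb^\top\vy-\vy^\top\MM\vy=\vb^\top\MM^\#\vb-\|\vy-\MM^\#\vb\|_\MM^2,
\end{equation}
so $\vb^\top\MM^\#\vb$ is the maximum of the left-hand side over $\vy$. Second,
if points $\vx_u$ carry nonnegative weights $w_u$ of total $d>0$ and have
weighted mean $\bar\vx$, then for every $\vq$
\begin{equation}\label{eq:mean}
\sum_uw_u\|\vx_u-\vq\|_\MM^2
=\sum_uw_u\|\vx_u-\bar\vx\|_\MM^2+d\,\|\bar\vx-\vq\|_\MM^2 .
\end{equation}

As in \cite{ACEJS}, we work with the spectral form $K(G)=\tr\NL_G^\#$ of Kemeny's
constant; see \cite{LL02}. Let $\ZZ=(\mathsf I-\bpi\one^\top)\DD^{1/2}$. Its
columns $\vz_i=\sqrt{k_i}\,(\ve_i-\bpi)$, where $\ve_i$ are the standard basis
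vectors, are orthogonal to $\one$. We have the known formulas \cite{Bo13}
\begin{equation}\label{eq:trace}
\ZZ^\top\LL_G^\#\ZZ=\NL_G^\#,\qquad
K(G)=\sum_{i=1}^n\vz_i^\top\LL_G^\#\vz_i .
\end{equation}
Indeed, $\NL_G\NL_G^\#$ is the orthogonal projection onto $(\DD^{1/2}\one)^\perp$,
so $\XX=\DD^{-1/2}\NL_G^\#$ satisfies $\LL_G\XX=\DD^{1/2}\NL_G\NL_G^\#=\ZZ$. Hence
$\ZZ^\top\LL_G^\#\ZZ=\XX^\top\LL_G\XX=\NL_G^\#$.

\section{Random rotations and vertex elimination}\label{sec:elim}

We begin with the elimination of one vertex $v$ from a connected network with at
least two vertices. Let $d$ be the degree of $v$, let $\vp$ be the probability
vector with entries $p_u=c_{vu}/d$, and put $\va=\ve_v-\vp$. By \eqref{eq:mean},
the Laplacian $\St_v$ of the star of edges at $v$ splits as
\begin{equation}\label{eq:star}
\St_v=d\,\va\va^\top+\CC,\qquad\text{where}\quad
\vx^\top\CC\vx=d\sum_up_u(x_u-\vp^\top\vx)^2 .
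\end{equation}
Exact elimination replaces the star by the clique on the neighbours of $v$ whose
Laplacian is $\CC$. We use a cheaper substitute.

Cut the circle $\mathbb R/\mathbb Z$ into consecutive arcs, one of length $p_u$
for each neighbour $u$ of $v$. For a vector $\vx$, let $f_\vx$ be the step
function equal to $x_u$ on the arc of $u$. Choose $t$ independent uniform points
$\alpha_1,\ldots,\alpha_t$ of the circle, and define the symmetric matrix $\tC$ by
\begin{equation}\label{eq:rot}
\vx^\top\tC\vx=\frac{d}{2t}\sum_{r=1}^t\int_0^1
\big(f_\vx(\theta+\alpha_r)-f_\vx(\theta)\big)^2\,\mathrm d\theta .
\end{equation}
This is the Laplacian of a network on the neighbours of $v$: each rotation joins
$u$ to $u'$ with conductance $d/(2t)$ times the length of the part of the arc of
$u$ that it carries into the arc of $u'$. If $v$ has $\ell$ neighbours, the
original and the rotated endpoints cut the circle into at most $2\ell$ pieces,
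which are found by merging two cyclically sorted lists. Thus all the edges can be
listed in time $\calO(t\ell)$.

\begin{proposition}\label{prop:rot}
Let $t\ge3$. The network defined by $\tC$ is almost surely connected,
$\EE\,\tC=\CC$, and for every vector $\vx$
\[
\EE\,\sup_\vy\big(2\vx^\top\CC\vy-\vy^\top\tC\vy\big)
\le\frac{t}{t-2}\,\vx^\top\CC\vx .
\]
\end{proposition}

\begin{proof}
Let $\hat f(h)$, $h\in\mathbb Z$, denote the Fourier coefficients of $f$.
Parseval's identity gives
\[
\vx^\top\CC\vy=d\sum_{h\ne0}\hat f_\vx(h)\overline{\hat f_\vy(h)},\qquad
\vy^\top\tC\vy=d\sum_{h\ne0}\lambda_h|\hat f_\vy(h)|^2,
\]
where $\lambda_h=\frac2t\sum_{r=1}^t\sin^2(\pi h\alpha_r)$. Almost surely all
these $\lambda_h$ are positive, and then $\vy^\top\tC\vy=0$ only if $f_\vy$ is
constant. This proves connectedness. Since $\EE\lambda_h=1$, we have
$\EE\,\tC=\CC$. Maximizing over each Fourier coefficient separately,
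\[
2\vx^\top\CC\vy-\vy^\top\tC\vy\le d\sum_{h\ne0}\frac{|\hat f_\vx(h)|^2}{\lambda_h}
\qquad\text{for all }\vy,
\]
so it remains to show that $\EE(1/\lambda_h)\le t/(t-2)$ for $h\neq0$.

Let $R_1,\ldots,R_t$ be $\chi^2_2$ variables, independent of each other and of
the rotations. The angle $\pi h\alpha_r$ is uniform modulo $\pi$, so by polar
coordinates $R_r\sin^2(\pi h\alpha_r)$ is distributed as the square of a standard
Gaussian. Hence $Q=\sum_rR_r\sin^2(\pi h\alpha_r)$ has the law $\chi_t^2$, and
$\EE(Q\mid\alpha_1,\ldots,\alpha_t)=t\lambda_h$. Jensen's inequality now gives
$\EE(1/\lambda_h)\le t\,\EE(1/Q)=t/(t-2)$.
\end{proof}

We now eliminate all vertices but one. Fix an integer $s\ge1$ and put $H_n=G$.
For $j=n,\ldots,2$, choose $v_j$ uniformly among the $j$ vertices of $H_j$, and
form $d_j$, $\va_j$, $\CC_j$ and $\tC_j$ as above for the vertex $v_j$ of $H_j$,
with
\[
t_j=2+\lceil sn/j\rceil
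\]
new rotations. To obtain $H_{j-1}$, delete $v_j$ and add the edges of $\tC_j$.
By Proposition~\ref{prop:rot}, each $H_j$ is almost surely connected. The result
of the elimination is
\begin{equation}\label{eq:M}
\MM=\sum_{j=2}^nd_j\va_j\va_j^\top ,
\end{equation}
which we store through the numbers $d_j$ and the vectors $\va_j$.

The vector $\va_j$ is orthogonal to $\one$, equals $1$ at $v_j$, and vanishes at
the vertices eliminated before $v_j$. So $\va_n,\ldots,\va_2$ form a triangular
basis of $\one^\perp$, and the coefficients of any
$\vb=\sum_j\gamma_j\va_j\in\one^\perp$ are found by forward substitution in time
$\calO(n^2)$. The numbers $\va_j^\top\vy$ can be prescribed freely, so maximizing
in \eqref{eq:square} gives
\begin{equation}\label{eq:evaluate}
\vb^\top\MM^\#\vb=\sum_{j=2}^n\gamma_j^2/d_j .
\end{equation}

\begin{proposition}\label{prop:elim}
We have $\EE\,\MM=\LL_G$ and, for every $\vb\in\one^\perp$,
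\[
\EE\,\vb^\top\MM^\#\vb\le e^{4/s}\,\vb^\top\LL_G^\#\vb .
\]
\end{proposition}

\begin{proof}
Put $\MM_j=\LL_{H_j}+\sum_{i>j}d_i\va_i\va_i^\top$, so that $\MM_n=\LL_G$ and
$\MM_1=\MM$. By \eqref{eq:star},
\[
\MM_j=\NN+\CC_j,\qquad\MM_{j-1}=\NN+\tC_j,
\]
where $\NN=(\MM_j-\St_{v_j})+d_j\va_j\va_j^\top$ is positive semidefinite. Since
$\tC_j$ has conditional mean $\CC_j$, we get $\EE\,\MM=\LL_G$. Since $\tC_j$ and
$\CC_j$ almost surely have the same kernel, every $\MM_j$ has range $\one^\perp$.

Condition on everything that precedes the choice of $v_j$, and put
$\vx=\MM_j^\#\vb$. Then $\vb=\NN\vx+\CC_j\vx$, and \eqref{eq:square} yields
\begin{align*}
\vb^\top\MM_{j-1}^\#\vb
&=\max_\vy\Big[\big(2\vx^\top\NN\vy-\vy^\top\NN\vy\big)
+\big(2\vx^\top\CC_j\vy-\vy^\top\tC_j\vy\big)\Big]\\
&\le\vx^\top\NN\vx+\sup_\vy\big(2\vx^\top\CC_j\vy-\vy^\top\tC_j\vy\big).
\end{align*}
By Proposition~\ref{prop:rot} and \eqref{eq:star}, the mean of this over the
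rotations is at most
\[
\vx^\top\MM_j\vx+\frac{2}{t_j-2}\,\vx^\top\CC_j\vx
\le\vx^\top\MM_j\vx+\frac{2j}{sn}\,\vx^\top\St_{v_j}\vx .
\]
Every edge of $H_j$ belongs to two stars, so the mean of
$\vx^\top\St_{v_j}\vx$ over $v_j$ is
$\frac2j\vx^\top\LL_{H_j}\vx\le\frac2j\vx^\top\MM_j\vx$. As
$\vx^\top\MM_j\vx=\vb^\top\MM_j^\#\vb$, we conclude that
\[
\EE\,\vb^\top\MM_{j-1}^\#\vb\le\Big(1+\frac4{sn}\Big)\EE\,\vb^\top\MM_j^\#\vb .
\]
The product of these $n-1$ factors is at most $e^{4/s}$.
\end{proof}

\section{Approximating Kemeny's constant via random rotations}\label{sec:kemeny}

Algorithm~\ref{alg} substitutes $\MM$ for $\LL_G$ in \eqref{eq:trace} and
estimates the trace with random signs. We treat its accuracy first and its cost
second.

\begin{algorithm}[ht]
\caption{$\widehat K=\mathsf{RotatedKemeny}(G,\epsilon)$.}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: a connected network $G$ and a number $0<\epsilon<1$.
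\State Set $s:=\lceil72\epsilon^{-2}\rceil$ and compute the factors
$d_j,\va_j$ of \eqref{eq:M}.
\For{$r=1$ to $s$}
\State Draw $\vg_r\in\{-1,1\}^n$ uniformly and set $\vb_r:=\ZZ\vg_r$.
\State Evaluate $\vb_r^\top\MM^\#\vb_r$ by \eqref{eq:evaluate}.
\EndFor
\State \textbf{Return} $\widehat K:=\frac1s\sum_{r=1}^s\vb_r^\top\MM^\#\vb_r$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:accuracy}
Let $G$ be a connected network and $0<\epsilon<1$. With probability at least
$3/4$, Algorithm~\ref{alg} returns a number with
\[
\sigma_\epsilon^{-1}K(G)\le\widehat K\le\sigma_\epsilon K(G).
\]
\end{theorem}

\begin{proof}
Let $Y=\frac1s\sum_r\vb_r^\top\LL_G^\#\vb_r$. By \eqref{eq:trace}, its $r$-th
term is $\vg_r^\top\NL_G^\#\vg_r$, which has mean $K(G)$ and variance
\[
2\sum_{i\ne l}(\NL_G^\#)_{il}^2\le2\tr\big((\NL_G^\#)^2\big)\le2K(G)^2 .
\]
By Chebyshev's inequality, $|Y/K(G)-1|\le\epsilon$ except with probability at
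most $2/(s\epsilon^2)$.

Fix signs for which this holds. Then $Y>0$, and hence $\widehat K>0$. Put
$W=Y/\widehat K$ and $\vx_r=\LL_G^\#\vb_r$. The Cauchy--Schwarz inequality gives
\[
Y^2=\Big(\frac1s\sum_r\vb_r^\top\vx_r\Big)^2
\le\widehat K\cdot\frac1s\sum_r\vx_r^\top\MM\vx_r .
\]
The last factor has mean $Y$ because $\EE\,\MM=\LL_G$, so $\EE W\le1$. The second
assertion of Proposition~\ref{prop:elim} gives $\EE W^{-1}\le e^{4/s}\le1+8/s$.
Therefore
\[
\EE\,\frac{(W-1)^2}{W}=\EE W+\EE W^{-1}-2\le\frac8s .
\]
For $w>0$, the function $(w-1)^2/w$ is nonnegative, and it is at least
$\epsilon^2/2$ when $|w-1|>\epsilon$. By Markov's inequality, $|W-1|\le\epsilon$
except with probability at most $16/(s\epsilon^2)$.

The two exceptional probabilities add up to at most $18/(s\epsilon^2)\le1/4$.
Otherwise, $\widehat K/K(G)$ is the quotient of $Y/K(G)$ by $W$, and both lie in
$[1-\epsilon,1+\epsilon]$.
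\end{proof}

\begin{theorem}\label{thm:cost}
Let $G$ be a connected network and $0<\epsilon,\eta<1$. Algorithm~\ref{alg} runs
in time $\calO(\epsilon^{-2}n^2)$. Consequently, in time
$\calO(\epsilon^{-2}n^2\log(2/\eta))$ one can compute a number that lies in
$[\sigma_\epsilon^{-1}K(G),\sigma_\epsilon K(G)]$ with probability at least
$1-\eta$. In particular, for every $0<\beta<1$, the bounds \eqref{eq:target} are
attained within the time \eqref{eq:time}, with failure probability at most any
fixed negative power of $n$.
\end{theorem}

\begin{proof}
Keep the current conductances in an $n\times n$ array. Eliminating $v_j$ costs
$\calO(n+jt_j)=\calO(sn)$, so the factors of $\MM$ cost $\calO(sn^2)$. Each of the
$s$ vectors $\vb_r$ is formed and processed in time $\calO(n^2)$. This proves the
first assertion.

Now take the median of $N$ independent runs, where $N$ is the least odd integer
with $N\ge8\ln(1/\eta)$. It misses the interval only if more than half of the
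runs do. By Theorem~\ref{thm:accuracy} and Hoeffding's inequality, this has
probability at most $e^{-N/8}\le\eta$. For the last assertion, take
$\eta=n^{-\kappa}$ with $\kappa>0$ fixed.
\end{proof}

For fixed $\epsilon$ and $\eta$ the time is $\calO(n^2)$, which is linear in the
size of a dense input. On sufficiently sparse networks, the method of \cite{Xu20}
remains faster.

\subsection{Comparison with spectral sparsification}\label{sec:compare}

We close with the algorithm of \cite{ACEJS}. It first computes an
\emph{$\epsilon$-approximation} of $G$, that is, a reweighted spanning subnetwork
$G'$ with $(1-\epsilon)\LL_G\preceq\LL_{G'}\preceq(1+\epsilon)\LL_G$. Using primes
for the quantities attached to $G'$, it then computes vectors $\vy_i$ with
\begin{equation}\label{eq:beta}
\|\vy_i-\LL_{G'}^\#\vz_i'\|_{\LL_{G'}}\le\beta\,\|\LL_{G'}^\#\vz_i'\|_{\LL_{G'}},
\qquad i=1,\ldots,n,
\end{equation}
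and returns
$K_\beta=\sum_i\big(2\vy_i^\top\vz_i'-\vy_i^\top\LL_{G'}\vy_i\big)$. Its error
bound is proved in \cite{ACEJS} by comparing the two normalized spectra
eigenvalue by eigenvalue. The identities of Section~\ref{sec:prelim} give it
directly.

\begin{theorem}[{\cite[Theorem 4.3]{ACEJS}}]\label{thm:original}
Let $G$ be a connected network and $0<\epsilon,\beta<1$. For every
$\epsilon$-approximation $G'$ of $G$ and all vectors $\vy_i$ satisfying
\eqref{eq:beta}, the number $K_\beta$ satisfies \eqref{eq:target}.
\end{theorem}

\begin{proof}
By \eqref{eq:mean} and \eqref{eq:trace},
\[
K(G)=\min_\vq\sum_{i=1}^nk_i\,\|\ve_i-\vq\|^2_{\LL_G^\#},
\]
and likewise for $G'$. The diagonal entries of the Laplacians give
$k_i'/k_i\in[1-\epsilon,1+\epsilon]$, and \eqref{eq:square} gives
$(1+\epsilon)^{-1}\LL_G^\#\preceq\LL_{G'}^\#\preceq(1-\epsilon)^{-1}\LL_G^\#$. So
for each $\vq$ the two sums are within a factor $\sigma_\epsilon$ of each other,
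and the same holds for their minima $K(G)$ and $K(G')$. Finally,
\eqref{eq:square}, \eqref{eq:trace} and \eqref{eq:beta} give
$(1-\beta^2)K(G')\le K_\beta\le K(G')$. The last step is as in \cite{ACEJS}.
\end{proof}

If $G'$ and the vectors $\vy_i$ are wanted as well, the time \eqref{eq:time} comes
from the two routines used in \cite{ACEJS}, and we claim no simplification of
those. Up to powers of $\log\log n$, the algorithms of \cite{KLP12} produce an
$\epsilon$-approximation with $m'=\calO(\epsilon^{-2}n\log n)$ edges in time
$\calO(m\log^2n\log\epsilon^{-1})$, and in time $\calO(m\log\epsilon^{-1})$ when
$m>n^{3/2}$. In either case the cost is $\calO(\epsilon^{-2}n^2\log n)$. After a
preprocessing stage of cost $\calO(m'\log n+n\log^{2+o(1)}n)$, the solver of
\cite{KLPSS16} finds each $\vy_i$ in time
$\calO((m'+n\log^{1+o(1)}n)\log\beta^{-1})$, which also covers the evaluation of
the $i$-th summand of $K_\beta$. Summing over $i$ gives \eqref{eq:time}.
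Theorem~\ref{thm:cost} shows that neither routine is needed to approximate
Kemeny's constant with this accuracy and in this time.

\begin{thebibliography}{99}

\bibitem{ACEJS} A. Abiad, \'A. Carmona, A. M. Encinas, M. J. Jim\'enez,
\'A. Samperio, Approximating Kemeny's constant via spectral sparsification,
arXiv:2503.13382.

\bibitem{AR94} N. Alon, Y. Roichman, Random Cayley graphs and expanders, Random
Structures Algorithms 5 (1994) 271--284.

\bibitem{BKZ26} Y. Baumann, R. Kyng, G. Z\"ocklein, VAC: A volume-sampling-based
elimination rule for approximate Cholesky factorization, arXiv:2609.20241.

\bibitem{Bo13} E. Bozzo, The Moore--Penrose inverse of the normalized graph
Laplacian, Linear Algebra Appl. 439 (2013) 3038--3043.

\bibitem{CMG26} M. Chaitanya, C. Musco, A. Gionis, CAST: Canonical approximate
Schur tree for approximate Cholesky on graphs, arXiv:2609.09255.

\bibitem{DW18} M. Derezi\'nski, M. K. Warmuth, Reverse iterative volume sampling
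for linear regression, J. Mach. Learn. Res. 19 (2018).

\bibitem{GKS26} Y. Gao, R. Kyng, D. A. Spielman, AC($k$): Robust solution of
Laplacian equations by randomized approximate Cholesky factorization, SIAM J.
Sci. Comput. 48 (2026) A1643--A1684.

\bibitem{Hu89} M. F. Hutchinson, A stochastic estimator of the trace of the
influence matrix for Laplacian smoothing splines, Comm. Statist. Simulation
Comput. 18 (1989) 1059--1076.

\bibitem{KeSn60} J. G. Kemeny, J. L. Snell, Finite Markov Chains, Van Nostrand,
1960.

\bibitem{KLP12} I. Koutis, A. Levin, R. Peng, Improved spectral sparsification
and numerical algorithms for SDD matrices, in: Proc. STACS 2012, 266--277.

\bibitem{KLPSS16} R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. A. Spielman,
Sparsified Cholesky and multigrid solvers for connection Laplacians, in: Proc.
STOC 2016, 842--850.

\bibitem{KS16} R. Kyng, S. Sachdeva, Approximate Gaussian elimination for
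Laplacians: fast, sparse, and simple, in: Proc. FOCS 2016, 573--582.

\bibitem{LL02} M. Levene, G. Loizou, Kemeny's constant and the random surfer,
Amer. Math. Monthly 109 (2002) 741--745.

\bibitem{Ma49} W. G. Madow, On the theory of systematic sampling, II, Ann. Math.
Statist. 20 (1949) 333--354.

\bibitem{Xu20} W. Xu, Y. Sheng, Z. Zhang, H. Kan, Z. Zhang, Power-law graphs have
minimal scaling of Kemeny constant for random walks, in: Proc. The Web Conference
2020, 46--56.

\end{thebibliography}
\end{document}
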